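\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\np}{\textsf{NP}}
\newcommand{\sharpp}{\textsf{\#P}}
\newcommand{\pt}{P_{\mathrm{TSMR}}}
\newcommand{\pa}{P_{\mathrm{am}}}
\newcommand{\psu}{P_{\mathrm{suc}}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{On the Complexity of the Two-Stage Majoritarian Rule with a Random Agenda}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage majoritarian rule (TSMR), the amendment rule, and the successive rule become neutral when the agenda is drawn uniformly at random. This paper studies the probability that a given one of the $m$ candidates then wins. If no two candidates tie, the probability under TSMR lies between $1/m$ and $2$ times the candidate's Markov score, and the constant $2$ is optimal. For such elections we obtain a fully polynomial randomized approximation scheme, and an exactly uniform sampler of winning agendas that runs in expected polynomial time. We obtain both algorithms for the amendment rule as well, even with ties, provided that ties go to the challenger. In contrast, for every fixed $\epsilon\in(0,1)$, approximation within a factor of $2^{m^{1-\epsilon}}$ is \np-hard for TSMR with ties, and for the successive rule even without ties. Exact computation is \sharpp-hard for all three rules, even with an odd number of votes.
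\end{abstract}

\section{Introduction}

A sequential voting rule chooses one candidate from the votes and an agenda, which is a linear order on the candidates. The classical examples are the amendment rule and the successive rule. Horan and Sprumont~\cite{HS} added the \emph{two-stage majoritarian rule} (TSMR), which elects the last candidate in the agenda who is not beaten by any predecessor.

Yang~\cite{Yang} determined the complexity of many strategic problems for TSMR. In particular, \textsc{Agenda Control}, which asks whether some agenda elects a given candidate~$p$, is polynomial-time solvable, as it is for the two classical rules~\cite{BCNW}. Yang also points out that these rules pay for resoluteness with neutrality. The obvious remedy is to draw the agenda by lot, and this raises the question of the present paper: \emph{how likely is $p$ to win when the agenda is uniformly random?}

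Trying random agendas gives an additive estimate. It does not approximate the number of agendas that elect~$p$, which can be as small as~$2$ out of~$m!$ for $m$ candidates (Example~\ref{ex-path}). We show that, without ties, this number is determined up to a factor of $2m$ by a system of linear equations. The solution of the system is the \emph{Markov score}~$\pi$, a classical way of ranking the players of a tournament.

Our contributions are the following; see also Table~\ref{tab-results}. An election is \emph{tie-free} if no pairwise comparison is tied, as is the case whenever the number of votes is odd. Under the amendment rule, ties go to the challenger, as in~\cite{Yang}.

\begin{enumerate}
\item[(1)] In a tie-free election in which $d$ candidates beat~$p$, the probability that $p$ wins under TSMR lies between $\frac{1}{d+1}\pi(p)$ and $\frac{2d+2}{d+2}\pi(p)$. For every~$d$, the upper bound is sharp and the lower bound is sharp up to a factor of~$4$.

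\item[(2)] Under the amendment rule, the probability lies between $\pi(p)/m$ and $m\pi(p)$ in every election. In tie-free elections, the numbers of agendas electing~$p$ under the two rules differ by a factor of at most~$m$, and a factor of $(m-1)/2$ can be reached.

\item[(3)] For TSMR on tie-free elections and for the amendment rule on all elections, we give a fully polynomial randomized approximation scheme (FPRAS). If $p$ can win, we also sample a winning agenda exactly uniformly in expected polynomial time.

\item[(4)] Exact computation is \sharpp-hard for all three rules, even with an odd number of votes. For TSMR with ties, and for the successive rule with an odd number of votes, approximation within $2^{m^{1-\epsilon}}$ is \np-hard for every fixed $\epsilon\in(0,1)$.
\end{enumerate}

Counting therefore separates three rules for which \textsc{Agenda Control} is equally easy. It also makes the complexity of TSMR depend on the parity of the number of votes, which plays no role in the classification of~\cite{Yang}.

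\begin{table}[ht]
\caption{Finding and counting the agendas that elect a given candidate. New results are in bold. ``Inapprox.'' means \np-hard to approximate within $2^{m^{1-\epsilon}}$.}
\label{tab-results}
\centering\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lllll}\toprule
& finding & exact, tie-free & approximate, tie-free & approximate, with ties\\ \midrule
TSMR & \textsf{P}~\cite{Yang} & \textbf{\#P-h} (Thm.~\ref{thm-sharp}) & \textbf{FPRAS} (Thm.~\ref{thm-fpras}) & \textbf{inapprox.} (Thm.~\ref{thm-ties})\\
amendment & \textsf{P}~\cite{BCNW} & \textbf{\#P-h} (Thm.~\ref{thm-sharp}) & \textbf{FPRAS} (Thm.~\ref{thm-fpras}) & \textbf{FPRAS} (Thm.~\ref{thm-fpras})\\
successive & \textsf{P}~\cite{BCNW} & \textbf{\#P-h} (Thm.~\ref{thm-suc}) & \textbf{inapprox.} (Thm.~\ref{thm-suc}) & \textbf{inapprox.} (Thm.~\ref{thm-suc})\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

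The closest earlier results decide whether the winning probability is positive. Miller~\cite{Miller} showed that, without ties, the possible amendment winners form the top cycle. Bredereck et al.~\cite{BCNW} and Yang~\cite{Yang} gave the algorithms for \textsc{Agenda Control} mentioned above. We are not aware of earlier complexity results on counting or sampling winning agendas for these three rules.

For balanced knockout tournaments, the existence of a winning draw is already \np-complete to decide~\cite{AGM}, so multiplicative approximation is hard. A random order also leads to \sharpp-hard probabilities for random serial dictatorship~\cite{ABB}. Other work places the randomness in the pairwise comparisons~\cite{HDKW} or in the set of voters~\cite{IK}.

Markov scores go back to Daniels~\cite{Daniels}; see also~\cite{Laslier}. Fischer, Procaccia, and Samorodnitsky~\cite{FPS} used the underlying chain to analyze long amendment sequences whose entries are drawn \emph{with} replacement. An agenda lists every candidate exactly once, and we need multiplicative estimates of very small probabilities, so convergence of the chain does not give our bounds.

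We borrow several general ideas. Tracking the stationary measure of a random set is familiar from evolving sets~\cite{MP}. Turning recursive upper bounds into an exact sampler is the acceptance/rejection method of Huber~\cite{Huber}. The undirected analogues of our safe orderings were counted by inclusion--exclusion, for special graphs, by Fang et al.~\cite{FHPTZ}.

\subsection{Organization}

Section~\ref{sec-pre} fixes the definitions. Section~\ref{sec-bounds} compares winning probabilities with Markov scores, and Section~\ref{sec-alg} derives the algorithms. Section~\ref{sec-hard} contains the hardness results, and Section~\ref{sec-con} lists open questions.

\section{Preliminaries}\label{sec-pre}

\subsection{Elections}

An election consists of a set $C$ of $m$ candidates and a multiset of $n$ votes, each a linear order on~$C$. Candidate $c$ \emph{beats} $c'$ if more than half of the votes rank $c$ before~$c'$. Two distinct candidates \emph{tie} if neither beats the other. A set beats another set if each member of the first beats each member of the second. For $v\in C$, let
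\[
\Gamma(v)=\{c\in C: c\text{ does not beat }v\},\qquad
d(v)=|\{c\ne v: v\text{ does not beat }c\}|.
\]
Note that $v\in\Gamma(v)$. In a tie-free election, the other members of $\Gamma(v)$ are the candidates beaten by~$v$, and $d(v)=|C\setminus\Gamma(v)|$.

\subsection{Sequential Voting Rules}

We use the definitions of~\cite{Yang}, including the treatment of ties. Fix an agenda.
\begin{itemize}
\item \textbf{TSMR.} A \emph{source} is a candidate beaten by none of its predecessors. The last source wins.
\item \textbf{Amendment.} The first candidate is the initial temporary winner. Each further candidate $v$ in turn replaces the temporary winner $c$ if and only if $c\in\Gamma(v)$. The final temporary winner wins.
\item \textbf{Successive.} A candidate is \emph{accepted} if more than half of the votes rank it before all of its successors. The first accepted candidate wins.
\end{itemize}
We write $\pt(p)$, $\pa(p)$, and $\psu(p)$ for the fraction of the $m!$ agendas that elect~$p$ under the respective rule.

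\begin{example}\label{ex-path}
Let $m\ge3$. Let $c_i$ beat $c_{i+1}$ for $i<m$, and let $c_j$ beat $c_i$ whenever $j\ge i+2$. An agenda electing $c_1$ under TSMR must begin with $c_1,c_2$ in either order and continue with $c_3,c_4,\dots,c_m$. Hence $\pt(c_1)=2/m!$.
\end{example}

\subsection{Markov Scores}

Consider the following Markov chain on~$C$. In state~$c$, draw $v\in C$ uniformly, move to~$v$ if $c\in\Gamma(v)$, and stay at~$c$ otherwise. Any two states are joined by a transition in at least one direction. Hence the chain has exactly one closed class and a unique stationary distribution~$\pi$. The support of~$\pi$ is this class, and it beats all other candidates.

We call $\pi(v)$ the \emph{Markov score} of~$v$ and put $\pi(D)=\sum_{v\in D}\pi(v)$. Stationarity at~$v$ reads $m\pi(v)=\pi(\Gamma(v))+(m-1-d(v))\pi(v)$, that is,
\begin{equation}\label{eq-balance}
\pi(\Gamma(v))=(d(v)+1)\,\pi(v).
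\end{equation}

\subsection{Problem Formulations}

For a sequential rule~$\tau$, we study the following problem.
\begin{center}
\begin{tabular}{|lp{0.75\textwidth}|}\hline
\multicolumn{2}{|l|}{\textsc{Winning Probability}-$\tau$}\\ \hline
\textbf{Given:} & An election and a candidate $p$.\\
\textbf{Question:} & What fraction of all agendas elect $p$ under $\tau$?\\ \hline
\end{tabular}
\end{center}
To approximate a number $P$ within a factor~$\gamma$ is to output a number in $[P/\gamma,\gamma P]$. An FPRAS achieves relative error~$\epsilon$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$, and $\log(1/\delta)$. Our \sharpp-hardness results use polynomial-time Turing reductions.

The reductions rely on three known results.
\begin{itemize}
\item Counting the perfect matchings of a graph is \sharpp-hard~\cite{Valiant}.
\item Let $G$ be a bipartite graph with nonempty sets $R$ of red and $B$ of blue vertices, and let $N(r)\neq\emptyset$ be the neighborhood of $r\in R$. A subset of~$B$ is \emph{dominating} if it meets every $N(r)$. For every constant $\alpha>1$, given $G$ and $\kappa\in\{1,\dots,|B|\}$, it is \np-hard to distinguish Yes-instances, which have a dominating set of size~$\kappa$, from No-instances, in which all dominating sets are larger than~$\alpha\kappa$~\cite{BGLR,DS}. We call this gap version of \textsc{Red-Blue Dominating Set} $\alpha$-\textsc{RBDS}.
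\item Every asymmetric relation is the beating relation of an election that can be built in polynomial time and whose nonzero margins all equal~$2$~\cite{McGarvey}. If there are no ties, one arbitrary extra vote makes the number of votes odd and preserves the relation.
\end{itemize}

\section{Winning Probabilities and Markov Scores}\label{sec-bounds}

We first analyze an auxiliary counting problem, and then relate it to TSMR and to the amendment rule.

\subsection{Safe Orderings}

Ties are allowed in this subsection. For $D\subseteq C$ and $v\in C$, let
\[
D_v=D\cup\Gamma(v),\qquad u(D)=|C\setminus D|,\qquad \psi(D)=\frac{\pi(D)}{u(D)+1}.
\]
A sequence $(v_1,\dots,v_r)$ of distinct candidates is \emph{$D$-safe} if
\[
v_i\in D\cup\Gamma(v_1)\cup\dots\cup\Gamma(v_{i-1})\quad\text{for all }i.
\]
Let $f(D)$ be the fraction of orderings of~$C$ that are $D$-safe. The function $f$ is monotone under inclusion, and $f(C)=1$.

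Inserting or deleting a candidate $v$ with $\Gamma(v)\subseteq D$ does not affect $D$-safety. So if any set of such candidates is removed from~$C$, the fraction of $D$-safe orderings of the rest is still~$f(D)$. We call this the \emph{deletion property}. Conditioning on the first candidate of the ordering now gives
\begin{equation}\label{eq-rec}
\sum_{v\in D}f(D_v)=m\,f(D).
\end{equation}
The key fact is that $\pi$ and $\psi$ satisfy this recurrence with opposite inequalities.

\begin{lemma}\label{lem-key}
For every $D\subseteq C$,
\[
\sum_{v\in D}\pi(D_v)\le m\,\pi(D)\qquad\text{and}\qquad \sum_{v\in D}\psi(D_v)\ge m\,\psi(D).
\]
\end{lemma}

\begin{proof}
Write $u=u(D)$ and $u_v=u(D_v)$, and let $F(D)=\sum_{v\in D}\pi(\Gamma(v)\setminus D)$. In the stationary chain, a step enters~$D$ from outside with probability $F(D)/m$. A step leaves~$D$ with the same probability. From $v\in D$, the chain can move to at most $u$ states outside~$D$. These include the $u_v$ candidates outside~$D_v$, since they all beat~$v$. Therefore
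\begin{equation}\label{eq-flow}
\sum_{v\in D}u_v\,\pi(v)\le F(D)\le u\,\pi(D).
\end{equation}
As $\sum_{v\in D}\pi(D_v)=|D|\pi(D)+F(D)$ and $|D|+u=m$, the first inequality follows.

For the second, $u_v\le d(v)$ and~\eqref{eq-balance} give $\pi(D_v)\ge\pi(\Gamma(v))\ge(u_v+1)\pi(v)$. Since $u\ge u_v$, we get
\[
(u+1)\psi(D_v)=\pi(D_v)+(u-u_v)\frac{\pi(D_v)}{u_v+1}\ge\pi(D_v)+(u-u_v)\pi(v).
\]
Summing over $v\in D$ and applying the left side of~\eqref{eq-flow},
\[
(u+1)\sum_{v\in D}\psi(D_v)\ge |D|\pi(D)+F(D)+u\pi(D)-\sum_{v\in D}u_v\pi(v)\ge m\pi(D).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-sandwich}
For every $D\subseteq C$, it holds that $\psi(D)\le f(D)\le\pi(D)$.
\end{lemma}

\begin{proof}
We use induction on $u(D)$. For $D=C$, all three values are~$1$. Otherwise, let $k$ be the number of $v\in D$ with $D_v=D$, so that $k<m$. By~\eqref{eq-rec},
\[
(m-k)f(D)=\sum_{v\in D:\,D_v\ne D}f(D_v).
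\]
By the induction hypothesis and Lemma~\ref{lem-key}, the right side lies between $(m-k)\psi(D)$ and $(m-k)\pi(D)$.
\end{proof}

\subsection{The Two-Stage Majoritarian Rule}

\begin{theorem}\label{thm-tsmr}
Let $p$ be a candidate in a tie-free election, and let $d=d(p)$. Then
\[
\frac{\pi(p)}{d+1}\le\pt(p)\le\frac{2d+2}{d+2}\,\pi(p).
\]
\end{theorem}

\begin{proof}
Let $U=C\setminus\Gamma(p)$ be the set of the $d$ candidates beating~$p$. In a random agenda, let $T$ be the set of candidates that precede all of $U\cup\{p\}$, and let
\[
D=\Gamma(p)\cup\bigcup_{v\in T}\Gamma(v).
\]
Candidate $p$ is a source if and only if it comes immediately after~$T$. Given~$T$, this has probability $1/(d+1)$, and the order of the remaining candidates is then uniform. In this case $p$ wins if and only if every remaining candidate is beaten by a predecessor. As there are no ties, this says that their order is $D$-safe. By the deletion property,
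\[
\pt(p)=\frac{\mathbb{E}[f(D)]}{d+1}.
\]
By Lemma~\ref{lem-sandwich} and~\eqref{eq-balance}, $f(D)\ge f(\Gamma(p))\ge\psi(\Gamma(p))=\pi(p)$. This gives the lower bound.

For the upper bound, let $a(c)$ be the number of members of $\Gamma(p)$ that beat $c\in U$. None of them is~$p$. We have $c\in D$ exactly when one of them precedes all of $U\cup\{p\}$, so
\[
\Pr[c\in D]=\frac{a(c)}{a(c)+d+1}\le\frac{a(c)}{d+2}.
\]
Moreover, $\sum_{c\in U}a(c)\pi(c)=F(\Gamma(p))\le d\,\pi(\Gamma(p))$ by~\eqref{eq-flow}. Hence
\[
\mathbb{E}[f(D)]\le\mathbb{E}[\pi(D)]\le\Bigl(1+\frac{d}{d+2}\Bigr)\pi(\Gamma(p))=\frac{2d+2}{d+2}\,(d+1)\pi(p).\qedhere
\]
\end{proof}

For $d=0$ the two bounds coincide. The following example treats $d\ge1$.

\begin{example}\label{ex-tight}
Let $C=\{p,w\}\cup X\cup U$ with $|X|=x\ge0$ and $|U|=d$. Let $p$ beat $X\cup\{w\}$, let $X$ beat~$w$, let $w$ beat~$U$, and let $U$ beat $X\cup\{p\}$. Orient the other pairs arbitrarily. Under TSMR, $p$ wins exactly when both $p$ and $w$ precede all of~$U$. Thus $\pt(p)=2/((d+1)(d+2))$.

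Balancing the flow into and out of $\{w\}$, $\{p\}$, and $U$ gives
\[
(x+1)\pi(w)=\pi(U),\quad d\pi(p)=\pi(X)+\pi(w),\quad \pi(U)=d(\pi(p)+\pi(X)).
\]
It follows that
\[
\frac1{\pi(p)}=d+1+\frac{(x+1)d(d+1)}{x+d+1}.
\]
As $x\to\infty$, the ratio $\pt(p)/\pi(p)$ tends to $(2d+2)/(d+2)$. For $x=0$ we have $\pi(p)=1/(2d+1)$, and the ratio is less than $4/(d+1)$.
\end{example}

\subsection{The Amendment Rule}

Ties are again allowed, and we now read agendas backwards. For a sequence $\sigma=(v_1,\dots,v_r)$ of distinct candidates, let $\win(\sigma)$ be the amendment winner for the agenda $v_r,\dots,v_1$. Two facts follow directly from the definition of the rule.
\begin{itemize}
\item[(A1)] If $r\ge2$ and $v_1\in D$, then $\win(\sigma)\in D$ if and only if $\win(v_2,\dots,v_r)\in D_{v_1}$.
\item[(A2)] If $\win(\sigma)=v_i$, then $v_1,\dots,v_{i-1}\in\Gamma(v_i)$. If moreover $i<r$, then $\win(v_{i+1},\dots,v_r)\in\Gamma(v_i)$.
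\end{itemize}
By (A1) and induction, every nonempty $D$-safe sequence has its winner in~$D$. The converse fails, so we bound the number of winning sequences through a randomized procedure that generates all of them.

Call $g\colon 2^C\to[0,1]$ a \emph{potential} if it is monotone, $g(C)=1$, and $\sum_{v\in D}g(D_v)\le m\,g(D)$ for all~$D$. Both $f$ and $\pi$ are potentials. If $C\setminus D\subseteq S\subseteq C$, then dropping the $m-|S|$ terms with $v\notin S$, each at least~$g(D)$, gives
\begin{equation}\label{eq-pot}
\sum_{v\in D\cap S}g(D_v)\le|S|\,g(D).
\end{equation}

\begin{lemma}\label{lem-trial}
Let $g$ be a potential with $g(\{p\})>0$. The trial described below outputs each agenda that elects $p$ under the amendment rule with probability exactly $1/(m!\cdot m\,g(\{p\}))$, and otherwise fails.
\end{lemma}

\begin{proof}
The trial builds a sequence $\sigma$ block by block. It starts with $S=C$ and $D=\{p\}$, and repeats the following steps until $S$ is empty.
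\begin{itemize}
\item Step 1. Choose $v\in D\cap S$ with probability $g(D_v)/(|S|g(D))$. With the remaining probability, fail.
\item Step 2. With probability $(u(D_v)+1)/(u(D)+1)$, let the block be~$(v)$. Otherwise, choose $c\in D_v\setminus D$ uniformly. Then draw members of $S\setminus\{c\}$ uniformly without replacement, stopping at the first draw from $\{v\}\cup(C\setminus D_v)$. The block consists of~$c$, then the draws before the stopping draw, and then~$v$.
\item Step 3. Append the block to~$\sigma$, remove its members from~$S$, and replace $D$ by~$D_v$.
\end{itemize}
Each block lies in~$D_v$, so $C\setminus D\subseteq S$ holds throughout. By~\eqref{eq-pot}, the steps are well defined. When $S$ becomes empty, we have $D=C$.

Consider one iteration, and write $r=|S|$, $u=u(D)$, and $u_v=u(D_v)$. Given~$v$, each $c\in D_v\setminus D$ is chosen with probability $1/(u+1)$, because $|D_v\setminus D|=u-u_v$. A possible block of length $\ell\ge2$ therefore has conditional probability
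\[
\frac1{u+1}\cdot\Bigl(\prod_{i=1}^{\ell-2}\frac1{r-i}\Bigr)\cdot\frac{u_v+1}{r-\ell+1}.
\]
Including Step~1, a possible block of length~$\ell$ ending in~$v$ has probability
\[
\frac{(r-\ell)!}{r!}\cdot\frac{(u_v+1)\,g(D_v)}{(u+1)\,g(D)}.
\]
This formula also holds for $\ell=1$. The product over all iterations telescopes, so every possible complete list of blocks has probability $1/(m!\cdot m\,g(\{p\}))$.

Next, we assign one \emph{canonical} list of blocks to each ordering $\sigma$ of~$C$ with $\win(\sigma)=p$. Start with $D=\{p\}$. Let $(v_1,\dots,v_r)$ be the part of~$\sigma$ not yet cut off, and maintain the invariant that its winner lies in~$D$. If $v_1\in D$, cut off the block~$(v_1)$. Otherwise, cut off $(v_1,\dots,v_i)$, where $v_i=\win(v_1,\dots,v_r)\in D$. Replace $D$ by~$D_v$, where $v$ is the last member of the block.

Facts (A1) and (A2) preserve the invariant. In the second case, (A2) also shows that $v_1\in D_v\setminus D$ and that the whole block lies in~$D_v$. Hence the canonical list is a possible outcome of Steps~1--3.

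Finally, the trial outputs the reverse of~$\sigma$ if $\win(\sigma)=p$ and the generated list is the canonical list of~$\sigma$. It fails otherwise. Each agenda electing~$p$ is output for exactly one list of blocks, which proves the lemma.
\end{proof}

\begin{theorem}\label{thm-am}
In every election, with ties going to the challenger, every candidate~$p$ satisfies
\[
\frac{\pi(p)}{m}\le f(\{p\})\le\pa(p)\le m\,f(\{p\})\le(d(p)+1)\,\pi(p).
\]
\end{theorem}

\begin{proof}
The first inequality is part of Lemma~\ref{lem-sandwich}. The second holds because every $\{p\}$-safe ordering $\sigma$ has $\win(\sigma)=p$. By~\eqref{eq-rec} and Lemma~\ref{lem-sandwich}, $mf(\{p\})=f(\Gamma(p))\le\pi(\Gamma(p))$, so the fourth follows from~\eqref{eq-balance}.

If $\pi(p)>0$, apply Lemma~\ref{lem-trial} with $g=f$. The trial succeeds with probability $\pa(p)/(mf(\{p\}))$, which is at most~$1$. This is the third inequality. If $\pi(p)=0$, then $\pa(p)=0$, because the support of~$\pi$ beats all other candidates and thus contains every amendment winner.
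\end{proof}

\begin{corollary}\label{cor-compare}
In a tie-free election, $\pt(p)/m\le\pa(p)\le m\,\pt(p)$.
\end{corollary}

\begin{proof}
Under TSMR, every $\{p\}$-safe agenda elects~$p$, and every agenda electing~$p$ is $\Gamma(p)$-safe. Hence $\pt(p)$, like $\pa(p)$, lies between $f(\{p\})$ and $f(\Gamma(p))=mf(\{p\})$.
\end{proof}

A linear factor is necessary. In Example~\ref{ex-tight} with $x=0$, candidate $p$ is the amendment winner whenever it is last. So $\pa(p)\ge1/m$, while $\pt(p)=2/(m(m-1))$.

\section{Approximation and Sampling Algorithms}\label{sec-alg}

We now turn the bounds into algorithms. An \emph{operation} is an arithmetic operation on rationals of polynomial length, or the toss of a coin with such a rational bias. The latter can be simulated exactly with an expected constant number of fair coins.

\begin{theorem}\label{thm-fpras}
The following hold for TSMR on tie-free elections, and for the amendment rule on all elections, with ties going to the challenger.
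\begin{enumerate}
\item[(1)] \textsc{Winning Probability} admits an FPRAS that uses $O(nm^2+m^4\epsilon^{-2}\log(2/\delta))$ operations, for $\epsilon,\delta\in(0,1)$.
\item[(2)] If some agenda elects~$p$, then an exactly uniform agenda electing~$p$ can be generated with $O(nm^2+m^4)$ operations in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
Compute all pairwise comparisons, and then compute $\pi$ by Gaussian elimination. This takes $O(nm^2+m^3)$ operations. By Theorems~\ref{thm-tsmr} and~\ref{thm-am}, the winning probability $P$ is zero if and only if $\pi(p)=0$. Assume that $\pi(p)>0$.

For the amendment rule, use the trial of Lemma~\ref{lem-trial} with $g=\pi$, and put $\lambda=m\pi(p)$.

For TSMR, put $\lambda=\pi(\Gamma(p))=(d(p)+1)\pi(p)$. Run Steps~1 and~3 with $g=\pi$, starting from $S=C$ and $D=\Gamma(p)$, and always take the block~$(v)$. The probabilities in Step~1 telescope, so each $\Gamma(p)$-safe ordering is generated with probability $1/(m!\,\lambda)$. Read this ordering forwards as an agenda, output it if it elects~$p$, and fail otherwise. Recall that all agendas electing~$p$ are $\Gamma(p)$-safe.

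In both cases, a trial outputs each winning agenda with probability $1/(m!\,\lambda)$. It therefore succeeds with probability $P/\lambda$, which is at least $1/m^2$ by Theorems~\ref{thm-tsmr} and~\ref{thm-am}.

A trial takes $O(m^2)$ operations. Indeed, we maintain the $m$ values $\pi(\Gamma(v)\setminus D)$ and update them whenever a candidate enters~$D$. There are at most $m$ iterations, and the final test takes $O(m^2)$ operations.

Repeating the trial until it succeeds proves~(2). For~(1), run $\lceil3m^2\epsilon^{-2}\ln(2/\delta)\rceil$ trials and return $\lambda$ times the fraction of successes. The Chernoff bound gives the required accuracy.
\end{proof}

\section{Algorithmic Lower Bounds}\label{sec-hard}

We first show that the approximation in Theorem~\ref{thm-fpras} is unlikely to be replaced by exact computation. We then treat TSMR with ties and the successive rule.

\subsection{Lower Bounds for Exact Computation}

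\begin{theorem}\label{thm-sharp}
\textsc{Winning Probability} is \sharpp-hard for TSMR and for the amendment rule, even when the number of votes is odd.
\end{theorem}

\begin{proof}
We count perfect matchings by polynomial interpolation, using one construction for both rules. Let $H$ be a graph with vertex set~$K$, where $|K|=2k\geq 2$, and with edges $e_1,\dots,e_h$.

For positive integers $x,y,z$, the candidates are the vertices in~$K$, a set $X$ of size~$x$, a set $Y$ of size~$y$, and sets $Z_1,\dots,Z_h$ of size~$z$ each. Let $Z=\bigcup_jZ_j$. We require that
\begin{itemize}
\item $Y$ beats $X\cup K$, $X$ beats~$Z$, and $Z$ beats~$Y$;
\item $Z_i$ beats $Z_j$ for $i<j$; and
\item $v\in K$ beats $Z_j$ if $v\in e_j$, and $Z_j$ beats $v$ otherwise.
\end{itemize}
Orient the remaining pairs arbitrarily, and realize the relation with an odd number of votes. With $y$ oracle calls we obtain the probability that the winner lies in~$Y$.

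\medskip\noindent\emph{Step 1: Eliminating $y$.}
The $M=x+2k+hz$ candidates outside~$Y$ divide an agenda into $M+1$ gaps, including the two ends. Whether the winner lies in~$Y$ depends only on the order of these candidates and on which gaps contain a member of~$Y$. For the amendment rule, the reason is that a run of members of~$Y$ acts like a single member. For TSMR, the winner lies in~$Y$ if and only if some member of~$Y$ precedes all of~$Z$ and no member of~$Z$ is a source. The latter condition does not involve~$Y$.

The $\binom{y+M}{M}$ vectors of gap sizes are equally likely, and $\binom{y-1}{j-1}$ of them have a prescribed set of $j$ nonempty gaps. Therefore
\[
\binom{y+M}{M}\Pr[\text{winner}\in Y]=\sum_{j=1}^{M+1}\beta_j\binom{y-1}{j-1},
\]
where the $\beta_j$ do not depend on~$y$. The values $y=1,\dots,M+1$ give a triangular system. Solving it yields $\Phi(x,z):=\beta_{M+1}$, the probability that the winner lies in~$Y$ given that every gap is nonempty. From now on, all gaps are nonempty.

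\medskip\noindent\emph{Step 2: An alternating sum for $\Phi$.}
Give the candidates outside~$Y$ independent exponential labels with mean~$1$. Order them by increasing label for TSMR, and by decreasing label for the amendment rule.

Consider a possibly empty sequence $J=(j_1>\dots>j_\ell)$ of edge indices. Let $s_i$ be the least label in~$Z_{j_i}$, and let $s_0=0$. Let $I_i$ be the interval $(0,s_i)$ for TSMR and $(s_{i-1},s_i)$ for the amendment rule. Let $E_J$ be the event that, for every $i\in\{1,\dots,\ell\}$,
\begin{itemize}
\item[(a)] $s_i$ is the least label in $X\cup Z_1\cup\dots\cup Z_{j_i}$, and
\item[(b)] no endpoint of $e_{j_i}$ has its label in~$I_i$.
\end{itemize}
Condition~(a) implies $s_1<\dots<s_\ell$. We claim that, for both rules,
\begin{equation}\label{eq-ie}
\Phi(x,z)=\sum_J(-1)^{|J|}\Pr[E_J].
\end{equation}

For TSMR, the winner lies in~$Y$ if and only if no $Z_j$ contains a source. The set $Z_{j_i}$ contains a source exactly when (a) and~(b) hold for~$i$. So~\eqref{eq-ie} is inclusion--exclusion.

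For the amendment rule, look at the temporary winner after each run of members of~$Y$. It lies in some~$Z_j$ (state~$j$) or in~$Y$ (state $h+1$). The next candidate, together with the following run, changes the state as follows. A member of~$Z_j$ changes state~$i$ to $\min(i,j)$. A member of~$X$ changes every state to $h+1$. A vertex~$v$ changes state $j\le h$ to $h+1$ if $v\in e_j$, and has no effect otherwise.

Let $W(s)$ be the state once all labels greater than~$s$ have been processed. For $j\le h$, we have $W(s)=j$ if and only if the following three conditions hold: $Z_j$ has a label greater than~$s$, the least of which we call~$s'$; no member of $X\cup Z_1\cup\dots\cup Z_{j-1}\cup e_j$ has its label in $(s,s')$; and $W(s')\ge j$. Substitute this description repeatedly into
\[
\ind{W(s)\ge j'}=1-\sum_{j<j'}\ind{W(s)=j},
\]
starting from $s=0$ and $j'=h+1$. The indices decrease, so we obtain one term with sign $(-1)^{|J|}$ for each~$J$. Once (a) holds for~$i$, all labels in $X\cup Z_1\cup\dots\cup Z_{j_i-1}$ exceed~$s_i$. The next substitution thus has $s'=s_{i+1}$ and imposes exactly (a) and~(b) for $i+1$. Hence the term of~$J$ is the indicator of~$E_J$, and~\eqref{eq-ie} follows.

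\medskip\noindent\emph{Step 3: Recovering $\Phi$ as a rational function.}
Put $t_i=s_i-s_{i-1}$. By memorylessness, on the event that (a) holds for all~$i$, the vector $(t_1,\dots,t_\ell)$ has density $\prod_i z\,e^{-(x+zj_i)t_i}$.

Given this vector, the vertices satisfy~(b) independently. A vertex on none of the edges of~$J$ does so with probability~$1$. For any other vertex, the probability is an integer combination of $e^{-s_0},\dots,e^{-s_\ell}$. Let $\nu(J)$ be the number of vertices covered by the edges of~$J$. Expanding the product and integrating shows that $\Pr[E_J]$ is an integer combination of terms
\begin{equation}\label{eq-terms}
z^\ell\prod_{i=1}^{\ell}\frac1{x+zj_i+a_i},\qquad \nu(J)\ge a_1\ge\dots\ge a_\ell\ge0,
\end{equation}
with integers~$a_i$ and with coefficients independent of $x$ and~$z$.

The $j_i$ are distinct. So multiplying $\Phi$ by $\prod_{j=1}^h\prod_{a=0}^{2k}(x+zj+a)$ gives a polynomial of degree at most $h(2k+1)$. We interpolate it from its values at $x,z\in\{1,\dots,h(2k+1)+1\}$.

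\medskip\noindent\emph{Step 4: Extracting the number of perfect matchings.}
Expand $\Phi$ as a power series in~$z$, and let $\Phi_k(x)$ be the coefficient of~$z^k$. This rational function can be computed in polynomial time. By~\eqref{eq-terms}, a sequence with $|J|>k$ does not contribute to it, and a sequence with $\nu(J)<2k$ contributes no pole at $x=-2k$.

The remaining sequences cover $2k$ vertices with at most $k$ edges, so they are the perfect matchings of~$H$. Each of them contributes $(-1)^k\rho(x)$, where $\rho$ is the rational function given for $x>0$ by
\[
\rho(x)=\int_{(0,\infty)^k}e^{-x(t_1+\dots+t_k)}\prod_{i=1}^kq_i^2\;dt.
\]
Here $q_i=e^{-s_i}$ for TSMR, and $q_i=1-e^{-s_{i-1}}+e^{-s_i}$ for the amendment rule.

For TSMR, $\rho(x)=\prod_{i=1}^k(x+2i)^{-1}$. For the amendment rule, a pole at $-2k$ can arise only from the terms of $\prod_iq_i^2$ that have degree $2k$ in~$e^{-t_1}$. These terms sum to
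\[
e^{-2s_1}\prod_{i=2}^k(e^{-s_{i-1}}-e^{-s_i})^2=e^{-2kt_1}\prod_{i=2}^ke^{-2(k-i)t_i}(1-e^{-t_i})^2,
\]
and their contribution to $\rho(x)$ is
\[
\frac1{x+2k}\prod_{i=2}^k\frac{2}{(x+2k-2i)(x+2k-2i+1)(x+2k-2i+2)}.
\]
For both rules, then, $\rho$ has a simple pole at $-2k$ with an explicit nonzero residue that depends only on~$k$. Dividing the residue of $(-1)^k\Phi_k$ at $-2k$ by it gives the number of perfect matchings of~$H$.
\end{proof}

\subsection{Lower Bounds for Approximation Algorithms}

Each of the next two theorems rules out an FPRAS unless $\np=\textsf{RP}$.

\begin{theorem}\label{thm-ties}
For every fixed $\epsilon\in(0,1)$, it is \np-hard to approximate $\pt(p)$ within a factor of $2^{m^{1-\epsilon}}$ when ties are allowed.
\end{theorem}

\begin{proof}
Take an instance $(G,\kappa)$ of $3$-\textsc{RBDS}, and let $s=|R|+|B|\ge2$. A \emph{gadget} consists of the blue vertices and a set $Z_r$ of $s^3$ candidates for each $r\in R$. It has at most $s^4$ candidates. The election consists of~$p$ and $t$ disjoint gadgets, where $t$ is chosen below.

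Candidate $p$ beats all blue candidates, and every~$Z_r$ beats~$p$. Within each gadget, $N(r)$ beats~$Z_r$. All other pairs tie.

Call an ordering of a gadget \emph{good} if, for every~$r$, some member of $N(r)$ precedes all of~$Z_r$. Let $q$ be the fraction of good orderings. If $p$ wins, then it precedes all sets~$Z_r$, so none of their members is a source and all gadgets are good. Conversely, $p$ wins if it is first and all gadgets are good. The gadgets are ordered independently, so
\[
q^t/m\le\pt(p)\le q^t.
\]

In a Yes-instance, every ordering that begins with a fixed dominating set of size~$\kappa$ is good. Thus $q\ge s^{-4\kappa}$.

In a No-instance, reveal the ordering of a gadget from left to right. At the start, and just after each of the first $3\kappa-1$ blue candidates, some $r$ is not yet dominated. For the ordering to be good, no member of~$Z_r$ may have appeared, and the next member of $B\cup Z_r$ must be blue. This has conditional probability at most $|B|/s^3\le s^{-2}$. Thus $q\le s^{-6\kappa}$.

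The two resulting thresholds for $\pt(p)$ differ by a factor of $s^{2\kappa t}/m\ge4^t/m$. Choose $t=(4s^4)^{\lceil1/\epsilon\rceil}$. From $m\le2ts^4$ we get $m^{1-\epsilon}\le t/2$ and $m<2^t$. The factor therefore exceeds $(2^{m^{1-\epsilon}})^2$, so an approximation within $2^{m^{1-\epsilon}}$ distinguishes the two cases.
\end{proof}

For the successive rule, one construction gives both kinds of hardness without ties.

\begin{theorem}\label{thm-suc}
Computing $\psu(p)$ is \sharpp-hard. For every fixed $\epsilon\in(0,1)$, approximating it within a factor of $2^{m^{1-\epsilon}}$ is \np-hard. Both statements hold even when the number of votes is odd.
\end{theorem}

\begin{proof}
Given a red-blue graph and an integer $z\ge1$, let $C=B\cup Z\cup\{p\}$ with $|Z|=z$. We create $2|R|+1$ votes, in which each listed set is ordered arbitrarily:
\begin{itemize}
\item for each $r\in R$, one vote $N(r)\succ Z\succ p\succ B\setminus N(r)$;
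\item $|R|$ votes $Z\succ p\succ B$; and
\item one vote $p\succ Z\succ B$.
\end{itemize}
We claim that $p$ wins if and only if $p$ comes after all of~$Z$ and the blue successors of the last member of~$Z$ form a dominating set.

Only one vote ranks $p$ before a member of~$Z$, so $p$ can win only if it comes after all of~$Z$. Assume that it does. Then $p$ is accepted, by the last $|R|+1$ votes. No blue predecessor of~$p$ is accepted, since at most $|R|$ votes rank it before~$p$. A member of~$Z$ whose blue successors are dominating can be supported only by the second group of votes, so it is not accepted either. This proves sufficiency. If the blue successors of the last member of~$Z$ miss some $N(r)$, then that member is supported by the second group and by the vote of~$r$. It is accepted, so $p$ loses. The claim follows.

\medskip\noindent\emph{Exact computation.}
Let $c_j$ be the number of dominating sets of size~$j$. By the claim, exactly $\sum_jc_j\,(j+1)!\,z\,(m-j-2)!$ agendas elect~$p$. As $m=z+|B|+1$, we obtain
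\[
\frac{m!}{z!}\,\psu(p)=\sum_{j=0}^{|B|}c_j\,(j+1)!\prod_{i=0}^{|B|-j-1}(z+i).
\]
The products are polynomials in~$z$ of distinct degrees, so the values at $z=1,\dots,|B|+1$ determine all~$c_j$. Now let the red vertices be the $2k$ vertices of a graph without isolated vertices, and let the blue vertices be its edges, joined to their endpoints. Then $c_k$ is the number of perfect matchings.

\medskip\noindent\emph{Approximation.}
Let $a=\lceil1/\epsilon\rceil$ and $\alpha=4(a+1)$. Take $t$ disjoint copies of an instance of $\alpha$-\textsc{RBDS} with $s$ vertices, and multiply its budget by~$t$. The new instance has the same answer, and it satisfies $\kappa\ge t$ and $|B|+1\le ts$. Choose $z$ so that $m=\lceil(2ts)^{1+1/a}\rceil$.

In a Yes-instance, $p$ wins whenever the agenda ends with a fixed dominating set of size~$\kappa$ followed by~$p$. So $\psu(p)\ge m^{-\kappa-1}\ge m^{-2\kappa}$.

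In a No-instance, $p$ wins only if the last $\alpha\kappa$ candidates all lie in $B\cup\{p\}$. So
\[
\psu(p)\le\Bigl(\frac{|B|+1}{m}\Bigr)^{\alpha\kappa}\le m^{-\alpha\kappa/(a+1)}=m^{-4\kappa}.
\]
The thresholds differ by a factor of $m^{2\kappa}>4^t$. With $t=(4s)^{a^2}$, we have $m^{1-\epsilon}\le2(2ts)^{1-1/a^2}\le t$. The factor again exceeds $(2^{m^{1-\epsilon}})^2$.
\end{proof}

\section{Conclusion}\label{sec-con}

We have classified the exact and approximate computation of winning probabilities under a random agenda for three sequential rules. In tie-free elections, the lotteries induced by TSMR and by the amendment rule agree with the Markov scores up to factors linear in~$m$, however small the probabilities are. This makes approximate counting and exact sampling tractable, although exact counting is \sharpp-hard. Approximation is hard for the successive rule, and it becomes hard for TSMR once ties are allowed.

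Several questions remain. We do not know whether $\pa(p)=O(\pi(p))$, as holds for TSMR without ties. Our analysis of the amendment rule does not cover the convention that a tie keeps the temporary winner. Finally, our reductions use an unbounded number of votes, and Theorem~\ref{thm-ties} uses large sets of mutually tied candidates. It would be interesting to determine the complexity when either of these quantities is bounded.

\end{document}
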